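\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tit}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xpl}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\title{Metastable phases and concentration for reversible diffusions on closed manifolds with an $L^1$ curvature deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the diffusion $\Delta-\nabla V\cdot\nabla$ on a closed Riemannian manifold. We assume only that the amount by which its coarse Ricci curvature falls below a constant $\kappa>0$ has a small mean under the equilibrium measure. We prove that, outside a set of small measure, the manifold splits into metastable phases. Each phase satisfies a Poincar\'e inequality with constant $1600/\kappa$. It also satisfies the sharp L\'evy--Gromov isoperimetric and concentration inequalities, up to an exceptional mass proportional to the mean of the deficit in that phase. All constants are numerical: they depend neither on the dimension nor on the infimum of the curvature. The $L^1$ norm of the deficit cannot be replaced by an $L^p$ norm with $p<1$.
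\end{abstract}

\section*{Introduction}

A positive lower bound on the coarse Ricci curvature of a Markov process makes its equilibrium measure concentrated \cite{Ol09}. Ollivier asked whether the infimum of the curvature can be replaced by an average in such results \cite{Ol10}. Veysseire gave two answers. For Markov chains with an attractive point and subgaussian steps, he bounded the tails by means of a double integral of the curvature \cite{Ve12}. For reversible diffusions on compact manifolds, he bounded the spectral gap by the harmonic mean of the curvature \cite{Ve11}. Both results need nonnegative curvature everywhere.

The one-dimensional picture behind \cite{Ve12} suggests what happens without this assumption. The equilibrium density is $e^{-V}$ and the curvature is $V''$. Once the density has started to fall, only negative curvature can make it rise again. This costs little in the mean if it happens where the density is already small.

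\begin{xpl}\label{circle}
On a circle made of $k$ periods of $\sin^2x$, let the density be proportional to $\delta^2+\sin^2x$, with $0<\delta^2\leq1/5$. The curvature is
$$V''=\frac{2\sin^2x-2\delta^2\cos2x}{(\delta^2+\sin^2x)^2}.$$
It is at least $1$ where $|\sin x|\geq2\delta$. The remaining set has measure $O(\delta^3)$, and $V''\geq-2/\delta^2$ there. So the mean of $(1-V'')_+$ is $O(\delta)$. For large $k$ the measure is not concentrated. It is a mixture of $k$ concentrated measures, between which the diffusion rarely moves.
\end{xpl}

We prove that this is the general picture for reversible diffusions on closed manifolds of any dimension, and that the pieces are concentrated with the optimal constant, up to a small mass. We do not treat discrete time chains, so our theorem does not contain the one of \cite{Ve12}.

The closest earlier results are those on integral curvature bounds, by Gallot \cite{Ga}, Petersen and Wei \cite{PW}, Petersen and Sprouse \cite{PS} and Aubry \cite{Au}. In dimension $n$ they need the deficit to be small in $L^p$ with $p>n/2$, and their constants depend on $n$. Kato conditions \cite{CR} have the same threshold in the $L^p$ scale. Sprouse \cite{Sp} uses the $L^1$ norm, but together with a pointwise lower bound. For $p<n/2$ the global conclusions of these papers are false, because of thin necks. Theorem \ref{main} shows that, down to $p=1$, necks and sets of small measure are the only obstructions to the L\'evy--Gromov inequality. Other recent results allow negative curvature \cite{Pe,Un}, under assumptions which hold uniformly over all pairs of points.

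Gromov's proof \cite{Gr} sweeps out a set by the geodesics normal to its boundary, as Heintze and Karcher did \cite{HK}. The geodesics that cross a neck give an unbounded weight to the deficit. We sweep by a forced mean curvature flow instead. It stops at the necks and keeps the weight bounded, which gives a Heintze--Karcher inequality with an $L^1$ error (Theorem \ref{hk}).

Several tools are borrowed. Curvature flows were used for isoperimetry by Schulze \cite{Sc}, among others. Replacing a boundary by a steep graph comes from Evans and Spruck \cite{ES}. Our metastability estimate adapts the regularized inverse mean curvature flow of Huisken and Ilmanen \cite{HI}. The greedy choice of the phases follows Kun's decomposition of graphs into expanders \cite{Ku}, with a trimming step like the one in \cite{SW}.

\section{The concentration theorems}

Let $M$ be a closed connected smooth Riemannian manifold of dimension $n$, and let $\pi=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth. Let $(X_t)$ be the diffusion with generator $L=\Delta-\nabla V\cdot\nabla$. Fix $N\in[\max(n,2),\infty]$, and let $\rho(x)$ be the lowest eigenvalue at $x$ of
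$$\Ric_N=\Ric+\nabla^2V-\frac{\der V\otimes\der V}{N-n}.$$
The last term is absent if $N=\infty$ or if $V$ is constant, and $N=n$ is allowed only for constant $V$. For $N=\infty$, $\rho$ is the local coarse Ricci curvature of the diffusion \cite{Ol09,Ve11}.

For a set $F$ of finite perimeter, $\Per(F;\cdot)$ is the measure $e^{-V}\mathcal H^{n-1}$ on its reduced boundary $\partial^*F$, and $\Per(F)=\Per(F;M)$. We use freely compactness, lower semicontinuity, submodularity, the coarea formula and the De Giorgi--Federer structure theorem (see \cite{Ma}).

\begin{defi}
Set $\sigma=1/(N-1)\in[0,1]$. The model density $p$ is the standard Gaussian density if $N=\infty$. Otherwise it is the probability density proportional to $\cos^{N-1}(\sqrt\sigma t)$ on the interval around $0$ where the cosine is positive. Let $\Phi$ be its distribution function and $I=p\circ\Phi^{-1}$ its isoperimetric profile. For $b\geq0$ we set
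$$I_b(v)=(1-2b)\,I\Big(\frac{v-b}{1-2b}\Big)\quad\text{if }b<v<1-b,\qquad I_b(v)=0\quad\text{otherwise.}$$
\end{defi}

\begin{thm}\label{main}
Let $M$, $V$ and $N$ be as above, and let $\kappa>0$. Set
$$W=(1-\rho/\kappa)_+,\qquad\varepsilon=\int W\der\pi.$$
There are finitely many disjoint nonempty open sets $\Omega_i$, the phases, such that the following holds with $\pi_i=\pi(\,\cdot\,|\Omega_i)$ and $\varepsilon_i=\int W\der\pi_i$.
\begin{itemize}
\item[(a)] $\pi(M\setminus\bigcup_i\Omega_i)\leq120\,\varepsilon$.
\item[(b)] $\Per(\Omega_i)\leq8\sqrt\kappa\,\varepsilon_i\pi(\Omega_i)$, and for every $t\geq0$,
$$\Pb_{X_0\sim\pi_i}(X_t\notin\Omega_i)\leq(32+66\kappa t)\,\varepsilon_i.$$
\item[(c)] For every set $F$ of finite perimeter, with $v=\pi_i(F)$,
$$\frac{\Per(F;\Omega_i)}{\pi(\Omega_i)}\geq\sqrt\kappa\,\max\Big(\frac{\min(v,1-v)}{20},\ I_{65\varepsilon_i}(v)\Big).$$
\item[(d)] Every Lipschitz function $f$ satisfies $\Var_{\pi_i}f\leq\frac{1600}\kappa\int|\nabla f|^2\der\pi_i$. If $f$ is $1$-Lipschitz and $c$ is a median of $f$ under $\pi_i$, then for $r\geq0$,
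$$\pi_i(f>c+r)\leq\Phi(-\sqrt\kappa\,r)+65\,\varepsilon_i.$$
\end{itemize}
\end{thm}

\begin{rmk}
We have $\sum_i\pi(\Omega_i)\varepsilon_i\leq\varepsilon$, so the errors are $O(\varepsilon)$ on average over the phases. If $\varepsilon=0$, there is a single phase, of full measure. Then (c) is the L\'evy--Gromov inequality \cite{Gr,Mi} for finite $N$, and the Bakry--Ledoux inequality \cite{BL} for $N=\infty$.
\end{rmk}

A spectral gap much larger than $\varepsilon\kappa$ forces one phase to dominate, and we get concentration for $\pi$ itself.

\begin{prop}\label{global}
In the setting of Theorem \ref{main}, let $\lambda_1$ be the spectral gap of $-L$. For every $1$-Lipschitz function $f$ there is $c\in\Rl$ such that, for all $r\geq0$,
$$\pi(|f-c|>r)\leq2\Phi(-\sqrt\kappa\,r)+\Big(302+106\frac\kappa{\lambda_1}\Big)\varepsilon.$$
\end{prop}

\emph{In the rest of this section we rescale the metric so that $\kappa=1$.} We write $w(E)=\int_EW\der\pi$. Integrals with no measure indicated are taken over $M$ with respect to $\pi$.

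The function $p'/p$ decreases from $+\infty$ to $-\infty$, so we can define $m:\Rl\to(0,\infty)$ by $m(p'/p)=\Phi/p$. This is the ratio of volume to perimeter for a model half-line, as a function of its mean curvature. Since $I'\circ\Phi=p'/p$, the profile $I$ is concave and
\begin{equation}\label{mI}m(I'(v))\,I(v)=v.\end{equation}

\begin{lem}\label{model}
We have $m'<0<m''$, $(1+\sigma H^2)m'(H)=Hm(H)-1$, and
$$m(0)\geq1,\qquad m(-1/4)<2,\qquad m(-1)<4.$$
Let $q\geq2$, define $\Lambda>0$ by $m(-\Lambda)=q$, and set $\gamma(H)=-2\sigma m'(H)H(H+\Lambda)$. Then on $[-\Lambda,\infty)$, with $C=C(N,q)$,
$$(1+\sigma H^2)|m'|\leq q^2,\qquad|\gamma|\leq C,\qquad\gamma'^2\leq C(1+|H|)m''.$$
\end{lem}

\tit{Proof:} The differential equation follows from $(p'/p)'=-1-\sigma(p'/p)^2$. For $H=p'(t)/p(t)$ we have $m(H)=\int_0^\infty p(t-r)/p(t)\,\der r$. The integrand is $e^{-Hr-r^2/2}$ if $N=\infty$. Otherwise it is
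$$\big(\cos(\sqrt\sigma r)-\sqrt\sigma H\sin(\sqrt\sigma r)\big)_+^{N-1}$$
until the first positive zero of the sine, and $0$ afterwards. Differentiation gives the signs of $m'$ and $m''$ when $N>2$. For $N=2$, $m(H)=\sqrt{1+H^2}-H$.

Since $(\log p)''\leq-1$, we have $m(-x)\leq\int_0^\infty e^{xr-r^2/2}\der r\leq e^{x^2/2}(x+1.26)$ for $x\geq0$. This gives the two numerical upper bounds. Since $\sigma\leq1$, we have $p(r)/p(0)\geq\cos r$ until the first zero of $\cos r$, so $m(0)\geq1$. Convexity and $m'(0)=-1$ now give $\Lambda\leq q-1$. Hence $1-Hm\leq1+\Lambda q\leq q^2$ for $H\geq-\Lambda$.

If $N=\infty$, then $\gamma=0$. Otherwise, let $\tau$ be the distance from $t$ to the left end of the support of $p$. For $H>0$,
$$\tan(\sqrt\sigma\tau)=\frac1{\sqrt\sigma H},\qquad m=\tau\int_0^1\Big(\frac{\sin(\sqrt\sigma\tau x)}{\sin(\sqrt\sigma\tau)}\Big)^{N-1}\der x.$$
So near $H=+\infty$, $m$ is a smooth function of $1/H$ with positive derivative at $0$. Thus $m'=O(H^{-2})$ and $m''\asymp H^{-3}$. This gives $\gamma=O(1)$ and $\gamma'=O(1/H)$, as needed. $\square$

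\medskip
We will work with graphs over $M$. Let $\dv Y=\tr\nabla Y-\nabla V\cdot Y$ be the divergence with respect to $\pi$. For a smooth function $u$, we set
$$z=\sqrt{1+|\nabla u|^2},\quad a=\frac1z,\quad J=a\nabla u,\quad H=-\dv J,\quad G=\mathrm{Id}-J\otimes J.$$
So $H$ is the weighted mean curvature of the graph of $u$, and $|J|^2=1-a^2$. We also set
$$|\nabla\varphi|_u^2=\nabla\varphi\cdot G\nabla\varphi,\quad\Delta_u\varphi=a\dv(zG\nabla\varphi),\quad Q=\tr((\nabla J)^2)+\Ric_\infty(J,J).$$
Direct computation gives
$$\nabla J=aG\nabla^2u,\quad\nabla a=-a^2\nabla^2u\,J,\quad\nabla_JJ=-zG\nabla a,\quad G\nabla u=aJ,\quad J\cdot\nabla u=z-a.$$
The Bochner formula for the vector field $J$ reads
\begin{equation}\label{bochner}\dv(\nabla_JJ)=Q-J\cdot\nabla H.\end{equation}
It follows that
\begin{equation}\label{logz}\Delta_u\log z=Q-J\cdot\nabla H+|\nabla\log z|_u^2,\qquad\Delta_uu=-aH.\end{equation}

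\begin{lem}\label{Q}
We have $Q\geq-W$ and $Q\geq(1+\sigma H^2)(1-a^2)-W-2\sigma aH\,J\cdot\nabla a$.
\end{lem}

\tit{Proof:} The endomorphism $\nabla J$ is conjugate to the symmetric one $S=aG^{1/2}\nabla^2u\,G^{1/2}$, so $\tr((\nabla J)^2)=|S|^2$. Moreover $\Ric_N(J,J)\geq1-a^2-W$. This proves the first bound, and the second one if $N=\infty$.

For finite $N$, note that $\tr(SG)=\tr\nabla J+aJ\cdot\nabla a$ and $\tr G^2=n-1+a^4$. We add the inequalities $|S-\eta G|^2\geq0$ and, if $N>n$, $(\nabla V\cdot J+\eta(N-n))^2/(N-n)\geq0$. For every real $\eta$ we get
$$Q\geq\Ric_N(J,J)+2\eta(aJ\cdot\nabla a-H)-\eta^2(N-1+a^4).$$
Take $\eta=-\sigma H$ and use $\sigma a^4\leq a^2$. $\square$

\medskip
The next lemma contains the main estimate.

\begin{lem}\label{flow}
Let $q$ and $\Lambda$ be as in Lemma \ref{model}. Let $u_0$ be smooth, with associated quantities $z_0$ and $H_0$, and assume $H_0\geq-\Lambda$. For every $T>0$ there is a smooth function $u$ with $\min u_0-\Lambda T\leq u\leq u_0$ and
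$$q\int|\nabla u|+\int(1-q^2W)(u_0-u)\leq\int m(H_0)z_0+C\Big(1+T+\frac{\osc u_0}T\Big),$$
where $C=C(N,q)$.
\end{lem}

\tit{Proof:} Set $s=H+\Lambda$ and solve, starting from $u_0$,
$$\partial_tu=-zs=\tr(G\nabla^2u)-\nabla V\cdot\nabla u-\Lambda z.$$
We have $\partial_t\log z=-sJ\cdot\nabla\log z-J\cdot\nabla H$. By (\ref{logz}), this is at most $-Q\leq\max W$ at a spatial maximum of $z$. So $\nabla u$ is bounded on bounded time intervals, and the equation stays uniformly parabolic. The H\"older gradient estimate and the Schauder estimates \cite{Li} then give a smooth solution for all times. The maximum principle for $u$ gives $u\geq\min u_0-\Lambda t$. The one for $\partial_tu$ gives $s\geq0$. Since $\int H=0$, we have
$$\int s=\Lambda,\qquad\int|H|\leq2\Lambda.$$

Next, $\partial_tz=J\cdot\nabla\partial_tu$, and (\ref{bochner}) gives
$$\partial_tH=\dv(aG\nabla(zs))=\Delta_us+(Q-J\cdot\nabla H)s.$$
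After integration by parts, the terms containing $J\cdot\nabla H$ cancel:
$$\frac\der{\der t}\int m(H)z=-\int m''|\nabla H|_u^2\,z+\int(m'Q-mH)sz.$$
By Lemmas \ref{model} and \ref{Q},
$$(m'Q-mH)sz\leq-(1-q^2W)sz+q^2as+\gamma(H)J\cdot\nabla a.$$
The middle term has integral at most $q^2\Lambda$. For the last one, we use $|aJ\cdot\nabla H|=|\nabla u\cdot G\nabla H|\leq|\nabla H|_u$ and get
$$\int\gamma J\cdot\nabla a=\int a(\gamma H-\gamma'J\cdot\nabla H)\leq\int m''|\nabla H|_u^2\,z+\int\Big(|\gamma H|+\frac{\gamma'^2}{4m''}\Big).$$
The last integral is at most $C\int(1+|H|)\leq C(1+2\Lambda)$. Therefore
\begin{equation}\label{mono}\frac\der{\der t}\Big(\int m(H)z+\int(1-q^2W)(u_0-u)\Big)\leq C.\end{equation}

Finally, $\int_0^T(\int sz)\,\der t\leq\osc u_0+\Lambda T$. So at some time $t\leq T$ we have $\int sz\leq\osc u_0/T+\Lambda$. Integrate (\ref{mono}) up to this time, and use $m(H)\geq q-q^2s$ and $z\geq|\nabla u|$. $\square$

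\medskip
We now construct the steep graphs which will replace the boundary of a set.

\begin{lem}\label{wall}
(i) Let $R(x,t)$ be smooth and nonincreasing in $t$, and let $\beta(t)\geq0$ be smooth and nondecreasing. Assume that $R>\beta$ for $t\leq-1$, and that $R<\beta$ for $t\geq t_1$, where $t_1>0$. Then the equation $H=R(x,u)-\beta(u)z$ has a smooth solution with $-1\leq u\leq t_1$.

(ii) Let $u$ and $\psi$ be smooth and let $\ell>0$. Assume that $H\geq\psi$ on $\{u<0\}$, $H=\psi$ on $\{0\leq u\leq\ell\}$ and $H\leq\psi$ on $\{u>\ell\}$. Set $\bar u=\min(1,u_+/\ell)$. Then for every set $E$ of finite perimeter,
$$\int|\nabla\bar u|\leq\Per(E)+\int\psi(\bar u-\un_E)+\frac1\ell.$$
\end{lem}

\tit{Proof:} (i) Consider the equations $H=\tau(R-\beta z)-(1-\tau)u$ for $0\leq\tau<1$. They satisfy the same assumptions. Their linearizations have a positive zeroth order coefficient, so they are invertible. For $\tau=0$ the function $u=0$ is a solution. By the continuity method and the standard estimates \cite[Chapters 6 and 13]{GT}, it is enough to bound $u$ and $\nabla u$ uniformly in $\tau$, and then to let $\tau\to1$.

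Looking at the extrema of $u$ gives $-1\leq u\leq t_1$. For the gradient we follow \cite{Ko}. At a maximum of $\log z-Ku$, with $K>0$, we have $\nabla z=Kz\nabla u$. The monotonicity assumptions then give $J\cdot\nabla H\leq|\nabla_xR|$. By (\ref{logz}), at this point
$$0\geq-W-|\nabla_xR|+K^2|J|^2+KaH.$$
The equation shows that $aH$ is bounded. For $K$ large we get $|J|^2\leq1/2$ at this point. So $z\leq\sqrt2\,e^{K(t_1+1)}$ everywhere.

(ii) We have $\int H\bar u=\int J\cdot\nabla\bar u\geq\int|\nabla\bar u|-1/\ell$. We have $\int H\un_E\leq\Per(E)$ because $|J|\leq1$. Finally $(H-\psi)(\bar u-\un_E)\leq0$ everywhere. $\square$

\medskip
We fix a smooth function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $0\leq\zeta'\leq2$.

In the following Heintze--Karcher inequality, the hypothesis is a variational form of the condition that $\partial E$ has mean curvature at least $h$. The set $E'$ is the part of $E$ which lies behind the necks.

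\begin{thm}\label{hk}
Let $q\geq2$, let $E$ be a set of finite perimeter, and let $h$ be a bounded lower semicontinuous function on $M$ with $\sup m(h)<q$. Assume that
$$\Per(F)\geq\Per(E)+\int_{F\setminus E}h\,\der\pi\qquad\text{for all }F\supset E.$$
Then there is a set $E'\subset E$ such that
$$\pi(E\setminus E')+q\Per(E')\leq\int m(h)\,\der\Per(E;\cdot)+q^2\,w(E\setminus E').$$
\end{thm}

\tit{Proof:} Let $m(-\Lambda)=q$, so that $\inf h>-\Lambda$. The function $h$ is a bounded pointwise limit of smooth functions $h_j>-\Lambda$ with $h_j\leq h-\delta_j$ and $\delta_j>0$. The conclusion passes to the limit by compactness. So we may assume that $h$ is smooth and that the hypothesis on $E$ holds with $h+\delta$, for some $\delta>0$.

For each integer $k\geq1$, choose a smooth $g_k:M\to[0,1]$ with $\int|g_k-\un_E|\leq k^{-2}$. Set $\ell=k^2$, $\psi=h+kg_k$ and
$$R(x,t)=\psi(x)+(1+\Lambda)\zeta(-t)-(\psi(x)+\Lambda)\zeta(t-\ell).$$
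Lemma \ref{wall} with $\beta=0$ gives a function $u_k$ with $-1\leq u_k\leq\ell+1$ and $H=R(x,u_k)\geq-\Lambda$. It also gives, as $k\to\infty$,
$$\int|\nabla\bar u_k|+k\int\un_E(1-\bar u_k)\leq\Per(E)+\int h(\bar u_k-\un_E)+o(1).$$
So $(\bar u_k)$ is relatively compact in $L^1$. Every limit point $f$ satisfies $\un_E\leq f\leq1$, and its total variation is at most $\Per(E)+\int h(f-\un_E)$. By the hypothesis and the coarea formula, its total variation is at least $\Per(E)+\int(h+\delta)(f-\un_E)$. Hence $f=\un_E$. It follows that $\bar u_k\to\un_E$ and $\int|\nabla\bar u_k|\to\Per(E)$, so the measures $|\nabla\bar u_k|\pi$ converge weakly to $\Per(E;\cdot)$.

On $\{0\leq u_k\leq\ell\}$ we have $m(H)\leq m(h)$. The rest of the graph has small area. Indeed $|u_k-\ell\bar u_k|\leq1$, so
$$\int z\,\un_{u_k\notin[0,\ell]}\leq1+\int J\cdot\nabla(u_k-\ell\bar u_k)=1+\int H(u_k-\ell\bar u_k)=O(k).$$
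Since $m(H)\leq q$, we obtain
$$\frac1\ell\int m(H)z\leq\int m(h)\,\der\Per(E;\cdot)+o(1).$$

Apply Lemma \ref{flow} to $u_k$ with $T=k$, call the resulting function $\ell f_k$, and divide by $\ell$. We get
$$q\int|\nabla f_k|+\int(1-q^2W)(\un_E-f_k)\leq\int m(h)\,\der\Per(E;\cdot)+o(1),$$
and $-o(1)\leq f_k\leq\bar u_k+o(1)$ uniformly. A subsequence of $(f_k)$ converges in $L^1$ to a function $f$ with $0\leq f\leq\un_E$. By lower semicontinuity and the coarea formula, one of the sets $E'=\{f>t\}$, $0<t<1$, satisfies the conclusion. $\square$

\begin{defi}
A set $A$ is stable if $\Per(A)\leq\Per(F)+\frac14\pi(F\triangle A)$ for every measurable set $F$.
\end{defi}

The complement of a stable set is stable. For a stable set $A$, the inequality $\Per(F\cap A)+\Per(F\cup A)\leq\Per(F)+\Per(A)$ gives
\begin{equation}\label{cut}\Per(F\cap A)\leq\Per(F)+\tfrac14\pi(F\setminus A).\end{equation}

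We need one regularity result. Suppose that $F\triangle A$ is compactly contained in an open subset $U$ of a small ball. Then $\pi(F\triangle A)\leq\Per(F;U)+\Per(A;U)$ by the local isoperimetric inequality, so $\Per(A;U)\leq\frac53\Per(F;U)$. Thus $A$ is locally quasiminimal. By \cite[Theorem 4.2]{KKLS}, after a change on a null set, such a set and its complement both have positive lower density at every boundary point. We may therefore take $A$ open, with $\mathcal H^{n-1}(\partial A\setminus\partial^*A)=0$. For $F\subset A$ of finite perimeter, we then have
\begin{equation}\label{trace}\Per(F)=\Per(F;A)+\Per(F;\partial A).\end{equation}
The last term is the integral over $\partial A$ of the inner trace of $\un_F$. So it is additive in $F$, and it equals $\Per(A)$ for $F=A$.

\begin{lem}\label{stable}
Every stable set $A$ satisfies $\Per(A)\leq8w(A)$ and
$$\Pb_{X_0\sim\pi}(X_0\in A,\ X_t\notin A)\leq(32+66t)\,w(A).$$
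\end{lem}

\tit{Proof:} Theorem \ref{hk} with $h=-1/4$ and $q=4$ gives a set $A'\subset A$ with
$$4\Per(A)\leq\pi(A\setminus A')+4\Per(A')\leq2\Per(A)+16w(A).$$
This is the first claim. For the second one, we construct functions close to $\un_A$ with small Dirichlet energy.

Let $g_k:M\to[0,1]$ be smooth with $g_k\to\un_A$ in $L^1$. Set $\theta(t)=\zeta(t-1)$ and $\Theta(t)=\int_0^t\theta$. For $k\geq2$, apply Lemma \ref{wall} with $\ell=k$ and
$$\psi=2g_k-1,\qquad R(x,t)=\psi+2\zeta(-t)-g_k\zeta(t-k^2),\qquad\beta(t)=\theta(t/k)/k.$$
Let $u$ be the solution, and set $f=u/k$ and $y=z/k$. Below, $R$ is evaluated at $(x,u)$, and the functions of one variable at $f$. Thus
$$H=R-\theta y,\qquad J\cdot\nabla f=y-a/k,\qquad|\nabla f|\leq y\leq|\nabla f|+1/k.$$

Part (ii) of Lemma \ref{wall} gives $\int|\nabla\bar u|+\int|\bar u-\un_A|\leq\Per(A)+o(1)$. Stability and the coarea formula give $\Per(A)\leq\int|\nabla\bar u|+\frac14\int|\bar u-\un_A|$. Hence $\zeta(f)=\zeta(\bar u)\to\un_A$ in $L^1$, and
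\begin{equation}\label{e1}\int\zeta'y\leq2\Per(A)+o(1).\end{equation}
Next, we integrate the identity
$$\dv(\zeta e^{-\Theta}J)=\zeta'J\cdot\nabla f+\zeta e^{-\Theta}(\theta a/k-R).$$
On $\{f\geq0\}$ we have $g_k-1\leq R\leq1$, and $\int\zeta\,(1-g_k)\to0$. So
\begin{equation}\label{e2}\int\zeta e^{-\Theta}|R|\leq2\Per(A)+o(1).\end{equation}

By (\ref{bochner}), $\dv(\nabla_JJ+HJ)=Q-H^2$. We integrate this against $\varphi=\zeta e^{-2\Theta}$. Since $\nabla f\cdot\nabla_JJ=-J\cdot\nabla a/k$, we find
$$\int(\varphi Q-\varphi H^2+\varphi'Hy)=\frac1k\int\varphi'(J\cdot\nabla a+aH)=\frac1k\int a(2\varphi'H-\varphi''J\cdot\nabla f).$$
This is $O(1/k)$, because $\varphi'$, $\varphi''$, $aH$ and $ay$ are bounded uniformly in $k$. As $\varphi'=\zeta'-2\theta\varphi$ and $\zeta'\theta=0$, we have
$$\varphi'Hy-\varphi H^2=\varphi\theta^2y^2-\varphi R^2+\zeta'Ry.$$
With $Q\geq-W$, (\ref{e1}) and (\ref{e2}), we get
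$$\int\varphi\theta^2y^2\leq w(A)+4\Per(A)+o(1).$$

Set $\chi=1-e^{-\Theta(f)}$. The last bound gives $\int|\nabla\chi|^2\leq33w(A)+o(1)$. Since $0\leq\chi\leq\zeta$, the function $\chi$ tends to $0$ in $L^1(M\setminus A)$. On $\{0\leq f\leq k\}$ we have $R=\psi$, and $\psi\to1$ in $L^1(A)$. On $\{f>k\}$ we have $1-\chi\leq e^{2-k}$. So (\ref{e2}) gives $\int|\un_A-\chi|\leq16w(A)+o(1)$.

The probability to be bounded is $\langle\un_A,(1-e^{tL})\un_A\rangle_{L^2(\pi)}$. The operator $1-e^{tL}$ is nonnegative, and it is bounded above both by $1$ and by $-tL$. So this probability is at most $2\int|\un_A-\chi|^2+2t\int|\nabla\chi|^2$. Let $k\to\infty$. $\square$

\tit{Proof of Theorem \ref{main}:} We first construct disjoint stable sets $A_1,A_2,\ldots$ Suppose that $A_1,\ldots,A_{j-1}$ have been chosen, and let $D$ be the complement of their union. Consider the sets $B\subset D$ with $\pi(B)>0$ and $\Per(B)\leq\pi(B)/5$. If there are none, we stop. By the isoperimetric inequality for small volumes, their measure is at least some $c_0>0$ depending only on $M$ and $V$. So by compactness we can choose one, $B$, of least measure.

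Let $A_j$ minimize $\Per(F)+\frac14\pi(F\triangle B)$ over all sets $F$. It is stable by the triangle inequality. By (\ref{cut}) applied to $M\setminus A_i$, replacing $F$ by $F\setminus A_i$ does not increase the functional when $i<j$. So we may take $A_j\subset D$. Comparison with $F=B$ gives $\pi(A_j\triangle B)\leq\frac45\pi(B)$. Thus $\pi(A_j)\geq c_0/5$, and the construction stops after finitely many steps. Moreover $\pi(A_j)<2\pi(B)$, so the minimality of $B$ gives
\begin{equation}\label{exp}\Per(F)\geq\pi(F)/5\qquad\text{if }F\subset A_j\text{ and }\pi(F)\leq\pi(A_j)/2.\end{equation}
When the construction stops, Lemma \ref{stable} gives
$$\pi(D)\leq5\Per(D)\leq5\sum_j\Per(A_j)\leq40\varepsilon.$$

Now let $\Omega_j$ minimize $\Per(F)-\pi(F)/10$ over $F\subset A_j$, and discard it if it is a null set. Comparison with $A_j$ gives $\pi(A_j\setminus\Omega_j)\leq10\Per(A_j)\leq80w(A_j)$. This proves (a). For every set $F$, (\ref{cut}) gives
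$$\Per(F)\geq\Per(F\cap A_j)-\tfrac14\pi(F\setminus A_j)\geq\Per(\Omega_j)-\tfrac1{10}\pi(\Omega_j\setminus F)-\tfrac14\pi(F\setminus A_j).$$
So $\Omega_j$ is stable. We take it open, and (b) follows from Lemma \ref{stable}.

Fix a phase $\Omega=\Omega_j$. To prove (c) it is enough to consider sets $F\subset\Omega$. If $\pi(F)\leq\pi(\Omega)/2$, then (\ref{trace}), (\ref{exp}) and the minimality of $\Omega$ give
$$2\Per(F;\Omega)=\Per(F)+\Per(\Omega\setminus F)-\Per(\Omega)\geq\frac{\pi(F)}5-\frac{\pi(F)}{10}.$$
This is the first bound in (c).

For the second bound, divide $\pi$, $\Per$ and $w$ by $\pi(\Omega)$. All the inequalities used below are homogeneous, so they remain valid. We now have $\pi(\Omega)=1$ and $w(\Omega)=\varepsilon_j$. Set $b=65\varepsilon_j$, and suppose that $\Per(F;\Omega)-I_b(\pi(F))$ is negative for some $F\subset\Omega$. By (\ref{trace}) and compactness, it has a minimizer $E$. Replacing $E$ by $\Omega\setminus E$ if necessary, we have $v=\pi(E)\in(b,1/2]$. Set $H_0=I_b'(v)\geq0$. By (\ref{mI}),
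\begin{equation}\label{strict}m(H_0)\Per(E;\Omega)<m(H_0)I_b(v)=v-b.\end{equation}

Let $E\subset F\subset\Omega$ and $t=\pi(F\setminus E)$. By (\ref{trace}) and the minimality of $E$,
$$\Per(F)-\Per(E)\geq\Per(F;\Omega)-\Per(E;\Omega)\geq I_b(v+t)-I_b(v).$$
The right side is always at least $-t$. Indeed $I_b$ is concave on $[b,1-b]$ and zero afterwards, and
$$\frac{I_b(v)}{1-b-v}\leq2I(1/2)=\frac1{m(0)}\leq1.$$
Given $0<\delta<1/4$, there is also $t_0>0$ such that the right side is at least $(H_0-\delta)t$ for $t\leq t_0$.

Choose $\Lambda'>1$ with $m(-\Lambda')<5$. As $\pi(\partial^*E)=0$, there is an open set $U$ with $\partial^*E\cap\Omega\subset U\subset\Omega$ and $(H_0+\Lambda')\pi(U)\leq(\Lambda'-1)t_0$. Let $h=H_0-\delta$ on $U$ and $h=-\Lambda'$ elsewhere. This function is lower semicontinuous. The integral $\int_{F\setminus E}h\,\der\pi$ is always at most $(H_0-\delta)t$, and it is at most $-t$ when $t\geq t_0$. So the hypothesis of Theorem \ref{hk} holds for $F\subset\Omega$. It extends to all $F\supset E$ by (\ref{cut}), because $h\leq-1/4$ outside $\Omega$.

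Apply Theorem \ref{hk} with $q=5$. By (\ref{exp}) we have $\pi(E')\leq5\Per(E')$, so
$$v\leq\pi(E\setminus E')+5\Per(E')\leq m(H_0-\delta)\Per(E;\Omega)+5\Per(\Omega)+25w(\Omega).$$
The last two terms add up to at most $65\varepsilon_j=b$. Letting $\delta\to0$, we contradict (\ref{strict}). This proves (c).

The Poincar\'e inequality in (d) follows from the first bound in (c) by Cheeger's inequality. Finally, let $f$ be $1$-Lipschitz with median $c$, and set $v(r)=\pi_j(f>c+r)$. By the coarea formula and (c), the nonincreasing function $v$ satisfies $v'\leq-I_b(v)$ almost everywhere. As long as $v>b$, the function $\Phi^{-1}((v-b)/(1-2b))$ is therefore nonincreasing, with derivative at most $-1$ almost everywhere. It is nonpositive at $r=0$. Hence $v(r)\leq b+\Phi(-r)$. $\square$

\tit{Proof of Proposition \ref{global}:} If there is no phase, then $120\varepsilon\geq1$ and there is nothing to prove. Otherwise let $p_i=\pi(\Omega_i)$, with $p_1$ the largest. By (b) and the definition of the spectral gap,
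$$(1-e^{-\lambda_1t})\,p_i(1-p_i)\leq(32+66t)\,p_i\varepsilon_i.$$
Take $t=1/\lambda_1$ and sum over $i$. Since $\sum p_i^2\leq p_1$, we get $\sum p_i-p_1\leq(52+106/\lambda_1)\varepsilon$. With (a), this gives $1-p_1\leq(172+106/\lambda_1)\varepsilon$. It remains to apply (d) to $f$ and $-f$ in $\Omega_1$, and to use $p_1\varepsilon_1\leq\varepsilon$. $\square$

\section{Some examples}

In these examples $\kappa=1$, and $N=\infty$ unless we say otherwise.

\begin{xpl}[Lifetime of the phases]
Take the circle of Example \ref{circle}, with $k\geq2$ fixed and $\delta\to0$.
\end{xpl}

Here $\varepsilon\asymp\delta$. By (c), a phase of non-negligible measure lies essentially in one well. The Cauchy--Schwarz inequality gives
$$(\osc f)^2\leq\int f'^2\der\pi\int e^V\der x=O(k^2/\delta)\int f'^2\der\pi.$$
So the diffusion relaxes to $\pi$ in a time $O(1/\varepsilon)$, and the lifetime given by (b) has the right order. For large $k$, the example also shows that the term containing $\lambda_1$ in Proposition \ref{global} cannot be removed.

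\begin{xpl}[Many particles]
Take the product of $n$ copies of the same circle.
\end{xpl}

The curvature is the minimum of the curvatures of the factors, so $\varepsilon=O(n\delta)$. There are $k^n$ wells and the infimum of the curvature is $-2/\delta^2$. Neither quantity enters our estimates. Theorem \ref{main} gives Gaussian concentration in most phases, up to a small mass, as soon as $n\delta$ is small.

\begin{xpl}[Spheres joined by necks]
Let $N=n\geq3$. Form a chain of round spheres of Ricci curvature $1$, joined by necks of size $r$, with $V$ constant.
\end{xpl}

The deficit is $O(r^{-2})$ on a fraction $O(r^n)$ of the volume. It is small in $L^p$ for every $p<n/2$, while the chain can be arbitrarily long. This is the classical obstruction to the global results quoted in the Introduction. Theorem \ref{main} applies with $\varepsilon=O(r^{n-2})$, and the comparison model in (c) and (d) is the round sphere itself.

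\begin{xpl}[The exponent $1$ is optimal]
On a circle of large integer length, let $V$ have period $\eta=1/k$. Let $V''=1$, except on a fraction $\eta$ of each period where $|V''|=O(1/\eta)$.
\end{xpl}

For $0<p<1$ we have $\int W^p\der\pi=O(\eta^{1-p})$, which tends to $0$ with $\eta$. On the other hand $V'=O(\eta)$, so the density of $\pi$ converges uniformly to a constant. The spectral gap stays bounded below, and $\pi$ is spread over the whole circle. Hence Proposition \ref{global}, and with it Theorem \ref{main}, has no analogue in which only $\|W\|_{L^p(\pi)}$ is small, or only the measure of $\{\rho<\kappa\}$.

\end{document}
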